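# Fleet Size Laws for Continuous Convoy Monitoring by Turn-Limited Aerial Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many aerial agents of constant speed and bounded turn rate are needed to keep every vehicle of a convoy in view at all times. The convoy moves at a lower constant speed along an unknown road of bounded curvature. The agents are centrally coordinated, observe the road exactly as it is driven, and may overlap. Our results are asymptotic in the sensing radius $r\to0$. If the agents can turn as tightly as the road, the fleet size has order $1/r$, whatever the number $N$ of vehicles. On tighter roads it has order $\min(N,r^{-1/2})/r$, provided that the convoy's lateral acceleration is less than $a_*$ times that of the agents. In this range, knowing the route saves at most a constant factor. The explicit constant $a_*$ tends to $2$ for slow convoys, and this limit is sharp: above $2$, a sufficiently slow and dense convoy requires polynomially more agents than it would on a known route. For every finite curvature bound, $O(r^{-11/6})$ agents suffice, and no smaller exponent works for all such bounds.

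## I. Introduction

We consider a convoy of ground targets that follow one another along a road, and a team of unicycle agents that must keep all of them in view. The agents can neither stop nor turn sharply, and they do not know where the road will go. We ask how large the team must be, and how much of it is needed only because the route is unknown.

Our starting point is the work of Borkar, Borkar and Sinha [1]. They guide one agent around a moving ellipse that encloses a slow convoy on a nonlinear road. They observe that exact tracking would need advance knowledge of the target motion, and they name the multi-agent problem as the next step. Borkar and Chowdhary [2] space several agents along such an ellipse. Other guidance schemes use circular, race-track or lemniscate orbits [3], [4], [5], or numerical replanning [6]. These works construct particular motions and do not determine how many agents are necessary. Ding, Rahmani and Egerstedt [7] address that question for a convoy modelled as a point that is stationary or moves in a straight line. We adopt their requirement of uninterrupted coverage, which differs from encirclement, and apply it to the extended convoy of [1].

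Three other lines of work are relevant. Cockayne [8] showed that one Dubins pursuer can always intercept a Dubins evader exactly when it is faster and has at least the same lateral acceleration. Savla, Frazzoli and Bullo [9] derived scaling laws for Dubins tours from cells of length $s$ and width $s^2$, and we use cells of the same shape. Evasion from many pursuers by manoeuvres on geometrically decreasing scales goes back to Chernous'ko [10]. To our knowledge, the fleet size for an extended convoy on an unknown curved road has not been determined before.

Section II states the model and the main theorem. Section III constructs the guidance strategies, and Section IV proves lower bounds against all strategies. The Appendix contains three elementary lemmas.

## II. Problem Formulation and Main Result

Choose units in which the agents' speed and minimum turn radius equal $1$. Write $e(\psi)=(\cos\psi,\sin\psi)$ and $e^\perp(\psi)=e(\psi+\pi/2)$. Each agent obeys
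$$\dot z=e(\psi),\qquad \dot\psi=\omega,\qquad|\omega|\le1. \tag{1}$$
Agents may overlap, as if flying at different altitudes. An agent *sees* the points within distance $r$ of it.

The road is traced by a point $x(t)$, $t\in\mathbb R$, called the *scout*:
$$\dot x=\varepsilon e(\phi),\qquad|\dot\phi|\le\Omega:=\varepsilon/\rho,\qquad x(0)=0. \tag{2}$$
Here $\varepsilon\in(0,1)$ is the speed ratio and $\rho$ is the minimum turn radius of the road, which may cross itself. The value $\rho=0$ means that $\phi$ is unrestricted. The ratio of the maximal lateral accelerations of convoy and agents is
$$a=\varepsilon\Omega=\varepsilon^2/\rho .$$

We call $u$ the *age* of the road point $x(t-u)$. The convoy has $N$ targets, spaced $\ell/N$ apart, at the ages
$$u_i=p+\frac{i\ell}{\varepsilon N},\qquad 0\le i<N.$$
The number $p\in[0,1]$ is the *preview*. When $p=0$, the scout is the leading target. All ages are at most $U:=1+\ell/\varepsilon$.

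A *strategy* assigns agent trajectories to each road, so that the trajectories up to time $t$ depend only on $x$ up to time $t$. It *succeeds* if there is a time $T$ after which, on every road, every target is always seen by some agent. Let $M$ be the least number of agents for which some strategy succeeds. The initial poses are arbitrary and do not affect our bounds.

Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\varepsilon,\rho,\ell$, and $r$ is small in terms of these parameters. In particular, the bounds are uniform in $N$ and $p$. Put
$$a_*=1-\varepsilon+\sqrt{(1-\varepsilon)^2+\varepsilon^2}\in(1,2),\qquad n=\min(N,1/r).$$

**Theorem 1.**

(i) *If $\rho\ge1$, then $M\asymp1/r$.*

(ii) *If $0<\rho<1$, then $M\gtrsim\min(N,r^{-1/2})/r$, even when the whole road is known in advance. If also $a<a_*$ or $N\le r^{-1/2}$, then*
$$M\asymp\min(N,r^{-1/2})/r .$$

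(iii) *Let $0<\rho<1$ and $N\ge r^{-1/2}$, and put $\sigma=\max\{p,(n\sqrt r)^{-1/3}\}$. Then*
$$\sigma^{-\nu}r^{-3/2}\lesssim M\lesssim\sigma^{-2}r^{-3/2},$$
*where $\nu=\nu(\varepsilon,a)\in[0,2]$ has two properties:*

- *for each $a>2$, we have $\nu>0$ for all sufficiently small $\varepsilon$;*
- *for each $\varepsilon$, we have $\nu\to2$ as $a\to\infty$.*

(iv) *If $\rho=0$ and $p=0$, then $M\asymp r^{-2}$ for every $N$.*

For a dense convoy without preview, that is, for $N\ge1/r$ and $p=0$, we have $\sigma=r^{1/6}$ and obtain the following table.

| Road | Fleet size |
|---|---|
| $\rho\ge1$ | $\asymp r^{-1}$ |
| $\rho<1$ and $a<a_*$ | $\asymp r^{-3/2}$ |
| $2<a<\infty$, with $\varepsilon$ small in terms of $a$ | between $r^{-3/2-\nu/6}$ and $r^{-11/6}$, with $\nu>0$ |
| $\rho=0$ | $\asymp r^{-2}$ |

Since $\nu\to2$ as $a\to\infty$, the least exponent valid for all $\rho>0$ is $11/6$.

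**Remark 1.** By (ii) and (iii), for $\rho>0$ any fixed positive preview is as good, up to a constant factor, as knowing the whole road. Since $a_*\to2$ as $\varepsilon\to0$, the theorem also locates the point at which foresight begins to matter for slow convoys. It is $a=2$, twice Cockayne's threshold.

**Remark 2.** The simulations in [1] use an agent speed of 15 m/s, a turn radius of 50 m at that speed, and target speeds up to 3 m/s. For a convoy moving at 3 m/s, the matching bounds in (ii) apply to every minimum road radius strictly between 1.24 m and 50 m.

## III. Guidance Strategies

Our strategies are sequences of *tasks*. A task starts at a time $t_0=j\tau$, $j\in\mathbb N$, with its agents at fixed bounded offsets from $x(t_0-T_0)$, and lasts a bounded time. Here $T_0$ is a large constant and $\tau\le1$ is the period. By Lemma 2 of the Appendix, tasks using $m$ agents each can be carried out forever by $O(m/\tau)$ agents.

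### A. Flyable roads and single targets

**Proposition 1.** *If $\rho\ge1$, then $M\lesssim1/r$. For every $\rho\ge0$, $M\lesssim r^{-2}$.*

*Proof.* Let $\rho\ge1$, and take $T_0\ge U$ and $\tau=r$. Each task starts one agent at $x(t_0-T_0)$ with heading $\phi(t_0-T_0)$. The agent flies along the road until it reaches the scout. Consecutive agents are $(1-\varepsilon)r$ apart along the road, so all ages in $[0,T_0]$ are seen.

For the second claim, one agent can stay within a bounded distance of the scout, by the proof of Lemma 2. Replace it by a square grid of spacing $r$ and sufficiently large bounded diameter. Give all members of the grid the same heading and control. ∎

**Proposition 2.** *If $\rho>0$ and $u\in[0,U]$, then $O(1/r)$ agents can keep $x(t-u)$ within $r/2$ of one of them.*

*Proof.* The delayed curve also satisfies the bounds in (2), so take $u=0$. We approach the target from the side. Let the period $\tau$ be a small constant.

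A *row* is a segment of bounded length carrying agents at spacing $r$, all heading at the angle $\arcsin\varepsilon$ to it. In coordinates $X$ along the row and $Y$ across it, a row in straight flight lies on the line $Y=\varepsilon t$. A task uses $O(1)$ rows, whose directions and offsets form $\tau^3$-nets.

Shift time so that the task starts at $0$. Choose a row in whose coordinates $|\phi(0)-\pi/2|\le\tau^3$ and the scout's coordinate $Y_x$ satisfies $|Y_x(0)|\le\tau^3$. Put $f=Y_x-\varepsilon t$. On $[0,2\tau]$ we have $\cos\phi=O(\tau)$, and hence
$$\ddot f=\varepsilon\dot\phi\cos\phi=O(\tau),\qquad \dot f=\varepsilon(\sin\phi-1)=O(\tau^2),\qquad f=O(\tau^3).$$

Fix a smooth function $\chi$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Let the whole row follow $Y=\varepsilon t+\chi(t/\tau)f(t)$, with heading $\arcsin\dot Y$. Since $\dot Y=\varepsilon+O(\tau^2)$ and $\ddot Y=O(\tau)$, this satisfies (1) when $\tau$ is small. If the row is long enough, the scout lies on it throughout $[\tau,2\tau]$. These intervals, taken over all tasks, cover all large times. ∎

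### B. Tangential passes

An agent that crosses the road sees a piece of length about $r$. An agent tangent to the road sees a piece of length about $\sqrt r$. To arrange tangential passes, we need agents that are already well placed when a piece of road is revealed.

Let $0<s\le1$. Call an agent *$s$-aligned* at time $t$ if, in the frame with origin $x(t)$ and first axis $e(\phi(t))$, its position lies in $[-15s,-11s]\times[-2s^2,2s^2]$ and its heading is at most $s$ in absolute value.

A *pilot scheme of size $m(s)$* is a sequence of tasks with $m(s)$ agents each, called pilots, such that at every large time some pilot is $s$-aligned. The period, duration and offset bound of the tasks must not depend on $s$.

**Proposition 3.** *Let $\rho>0$, $h=\sqrt{r/(1+a)}$ and $h\le s\le1$. Given a pilot scheme of size $m(s)$, a fleet of $O(m(s)s^2r^{-3/2})$ agents can see all road points with ages in $[32s,64s]$. For $s=1$, it can see all ages in $[32,U]$.*

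*Proof.* A *train* is a file of agents at spacing $r$, of length at least $65s$, whose members follow the path of its front member. It needs $O(s/r)$ agents. Replace each pilot by $\lceil Cs/h\rceil$ coincident trains whose fronts follow the pilot's path.

At each time $t_j=jh$, release one train from an $s$-aligned pilot. Such a pilot is within $16s$ of the scout. By Lemma 3(a), this happens for only $O(s/h)$ values of $j$ during a task. So the supply of trains suffices when $C$ is large.

Work in the frame at $x(t_j)$. The released train joins the first axis along the graph of a cubic Hermite interpolant over an interval of length $10s$, and then flies straight. The initial offset is at most $2s^2$ and the initial slope is at most $2s$. Hence the second derivative of the graph is at most
$$\frac{6\cdot2s^2}{(10s)^2}+\frac{4\cdot2s}{10s}<1$$
in absolute value, so the path can be flown. Its slope is at most $2.3$, so the joining arc has length at most $26s$. The arc ends between $5s$ and $s$ behind the origin.

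The train therefore occupies the segment $[0,h]\times\{0\}$ throughout $[t_j+32s,t_j+65s]$. The road piece $x([t_j,t_j+h])$ lies within $ah^2/2\le r/2$ of this segment, so it is seen during that interval. This covers the stated ages, using $O(m(s)(s/h)(s/r))$ agents. For $s=1$, lengthen the trains to at least $U+1$. ∎

**Proposition 4.** *For $\rho>0$, there are pilot schemes of size $O(s^{-4})$. If $a<a_*$, there are pilot schemes of size $O(s^{-2+\delta})$ for all sufficiently small $s$, where $\delta>0$ is a constant.*

*Proof.* For the first claim, let the pilots fly straight in a bounded region. Use directions at spacing $s$, parallel lines at spacing $s^2$, and pilots at spacing $s$ on each line. Let $Q=x(t)-13s\,e(\phi(t))$. Some pilot has heading within $s$ of $\phi(t)$, flies on a line passing within $s^2$ of $Q$, and is within $s$ of the projection of $Q$ on that line. This pilot is $s$-aligned.

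For the second claim we use feedback.

*Step 1: the guidance law.* For one pilot, put
$$\lambda=(x-z)\cdot e(\psi),\qquad y=(x-z)\cdot e^\perp(\psi),\qquad\alpha=\phi-\psi .$$
Then
$$\dot\lambda=\varepsilon\cos\alpha-1+\omega y,\qquad\dot y=\varepsilon\sin\alpha-\omega\lambda,\qquad\dot\alpha=\dot\phi-\omega. \tag{3}$$

Let $\Omega_*=a_*/\varepsilon$ and $\kappa=(\Omega_*+1)/(1-\varepsilon)$. Then $\Omega_*>\max(\Omega,1)$. The definition of $a_*$ gives $\varepsilon(\Omega_*^2-1)=2(1-\varepsilon)\Omega_*$, which is equivalent to
$$\kappa(\varepsilon\Omega_*-1)=\Omega_*-1. \tag{4}$$

For $\lambda>0$, replace $y$ by the coordinate $c$ defined by
$$y=g(\lambda,\alpha,c):=c\lambda^2-\frac{\alpha}{\Omega_*-1}\Big(\lambda-\frac{|\alpha|}{2\kappa}\Big).$$
By (3), the following law keeps $c$ constant:
$$\omega=\frac{\varepsilon\sin\alpha+(1-\varepsilon\cos\alpha)g_\lambda-g_\alpha\dot\phi}{\lambda-g_\alpha+gg_\lambda}. \tag{5}$$

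Put $\zeta=\alpha/(\kappa\lambda)$ and write (5) as $\omega=W(\zeta,c,\lambda,\dot\phi)$. For $|\zeta|\le1$ and small $c,\lambda$, the function $W$ is continuous. It is smooth on each side of $\zeta=0$, up to and including $\lambda=0$. Using (4), we find at $c=\lambda=0$ that
$$W=\frac{(\Omega_*-1)\zeta+(1-|\zeta|)\dot\phi}{\Omega_*-|\zeta|}.$$
At these points, for $|\zeta|<1$,
$$|W|\le1-\frac{(1-|\zeta|)(\Omega_*-\Omega)}{\Omega_*-|\zeta|}<1,\qquad 
W_\zeta=\frac{(\Omega_*-1)(\Omega_*-\dot\phi\operatorname{sgn}\zeta)}{(\Omega_*-|\zeta|)^2}>0 .$$

Fix $\zeta_0,\zeta_1$ with $(\Omega+1)/(\Omega_*+1)<\zeta_0<\zeta_1<1$. Choose $c_0\le10^{-3}$ and $\lambda_1$ small, and consider the convex domain
$$\mathcal D=\{(\lambda,\alpha,c):0<\lambda\le\lambda_1,\ |\alpha|\le\zeta_1\kappa\lambda,\ |c|\le2c_0\}.$$
By compactness, on $\mathcal D$ we have $|\omega|\le1$, and $W_\zeta$ is bounded below by a positive constant. Moreover, $\dot\lambda=-(1-\varepsilon)+O(\lambda^2)$. Decreasing $\lambda_1$ if necessary, we obtain
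$$\tfrac12(1-\varepsilon)\le-\dot\lambda\le1,\qquad|\dot\alpha|\le\Omega+1\le\zeta_0\kappa|\dot\lambda|. \tag{6}$$

*Step 2: comparison of solutions.* In the variables $(\lambda,\alpha,c)$, the derivative $\omega_\alpha$ is positive and of order $1/\lambda$, while $\omega_\lambda=O(1/\lambda)$ and $\omega_c=O(1)$. The derivatives of $\dot\lambda$ with respect to $\lambda,\alpha,c$ are $O(\lambda),O(\lambda),O(\lambda^2)$.

Take two solutions in $\mathcal D$ whose $\lambda$-coordinates are within a factor $2$. Write $\Delta$ for their differences, and let $\lambda$ refer to the first. For a constant $\delta\in(0,1)$, almost everywhere,
$$\frac{d}{dt}|\Delta\alpha|\le-\frac{2\delta}{\lambda}|\Delta\alpha|+O\Big(\frac{|\Delta\lambda|}{\lambda}+|\Delta c|\Big),$$
$$\Big|\frac{d}{dt}\Delta\lambda\Big|=O\big(\lambda(|\Delta\alpha|+|\Delta\lambda|+\lambda|\Delta c|)\big).$$

Let $E(t)>0$ satisfy $\dot E\ge-\delta E/\lambda$. Suppose that $|\Delta\alpha|\le E$ initially and that $\lambda|\Delta c|=O(E)$. As long as $|\Delta\lambda|\le E$, the ratio $|\Delta\alpha|/E$ has derivative at most $(-\delta|\Delta\alpha|/E+O(1))/\lambda$. Hence, for as long as this holds,
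$$|\Delta\alpha|=O(E),\qquad\Big|\frac{d}{dt}\Delta\lambda\Big|=O(\lambda E). \tag{7}$$

*Step 3: the tasks.* We choose small constants $\tau$, $\eta$ and $\gamma$, in this order, with $4\tau\le\lambda_1$. The constants in (7) and in Step 4 do not depend on them unless indicated. Let $s\le\tau/13$.

Describe a directed line by its direction and its signed distance from $x(t_0-T_0)$, the latter in a bounded range. Use all lines for which one coordinate is a multiple of $\gamma$ and the other is a multiple of $\gamma s^{1-\delta}$. On a sufficiently long bounded part of each line, place pilots at spacing $\eta s$, heading along it. There are $O(s^{-2+\delta})$ pilots.

A pilot that starts in $\mathcal D$ uses (5) until it leaves $\mathcal D$. Otherwise it flies straight.

*Step 4: some pilot is aligned.* Fix a road and a time $t_1\in[t_0+\tau,t_0+2\tau]$. For each $c\in[-c_0,c_0]$, solve the closed loop backwards from $(\lambda,\alpha)=(13s,0)$ at time $t_1$. By (6), the solution stays in $|\zeta|\le\zeta_0$ and $\lambda\le3\tau$. At time $t_0$ it has
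$$\lambda=13s+(1-\varepsilon)(t_1-t_0)+O(\tau^3)\asymp\tau .$$

At time $t_0$, the derivatives of $c$ with respect to $\lambda,\alpha,y$ are $O(\tau^{-1}),O(\tau^{-1}),O(\tau^{-2})$. If the initial values of both $\alpha$ and $y$ varied by less than $\tau^3$ over this family, then $c$ would vary by only $O(\tau)$. This is impossible for small $\tau$.

The pair $(\alpha,y)$ determines the initial heading line, and is related to the line coordinates of Step 3 by a bi-Lipschitz map. So the initial lines form a continuous curve whose diameter is bounded below in terms of $\tau$. For small $\gamma$, one of these lines has a coordinate that is a multiple of $\gamma$. Take the corresponding solution as a reference, and define along it
$$E=\eta s\,(\lambda/13s)^\delta,\qquad E_0=E(t_0).$$
Then $E\le\eta\lambda$, $E(t_1)=\eta s$, and $E_0$ is at least a constant times $\eta\tau^\delta s^{1-\delta}$. For small $\gamma$, one of the lines of Step 3 is within $\tau E_0$ of the reference line in both $\alpha$ and $y$.

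Start a solution on this line with $\Delta\lambda=\xi\in[-E_0,E_0]$. Then $\Delta c=O(E_0/\tau)$. Since $\lambda/E$ decreases, $\lambda|\Delta c|=O(E)$ throughout. So (7) holds while $|\Delta\lambda|\le E$. For small $\eta$, it also keeps the solution in the interior of $\mathcal D$.

By (6), $-\dot E\ge\delta(1-\varepsilon)E/(2\lambda)$. For small $\tau$, this exceeds the bound $O(\lambda E)$ in (7). Thus a solution that reaches $\Delta\lambda=\pm E$ crosses that boundary strictly outwards.

We now use a shooting argument, as in Ważewski's principle [11]. The sets of $\xi$ that first exit through $+E$ and through $-E$ before time $t_1$ are disjoint and relatively open. They contain $E_0$ and $-E_0$ respectively. By connectedness, some $\xi$ lies in neither set. Its solution has $\lambda=13s+O(\eta s)$ and $\alpha=O(\eta s)$ at time $t_1$.

Finally, compare this solution with the nearest actual pilot on the same line, now using the constant function $E=\eta s$. Initially $|\Delta\lambda|\le E/2$, $\Delta\alpha=0$ and $\Delta c=O(E/\tau)$. By (7), $\Delta\lambda$ changes by $O(\tau^2E)<E/2$ up to time $t_1$, and the pilot stays in $\mathcal D$. At time $t_1$ the pilot therefore has
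$$\lambda=13s+O(\eta s),\qquad\alpha=O(\eta s),\qquad|y|\le s^2 .$$
For small $\eta$, it is $s$-aligned. ∎

### C. Proof of the upper bounds in Theorem 1

Proposition 1 gives (i) and (iv). Proposition 2 gives $M\lesssim N/r$ whenever $\rho>0$. It remains to treat $N\ge r^{-1/2}$.

Take any $\sigma'\in[64\sqrt r,1]$. Apply Proposition 3 at all dyadic scales $s\in[\sigma'/64,1]$ to see the targets of age at least $\sigma'$. Younger targets exist only if $p<\sigma'$. They always lie within $r/2$ of $O(1+n\sigma')$ points of fixed ages, each of which is handled by Proposition 2. Therefore
$$M\lesssim\mathbf 1_{\{p<\sigma'\}}\frac{1+n\sigma'}{r}+r^{-3/2}\sum_s s^2m(s). \tag{8}$$

If $a<a_*$, take $\sigma'=64\sqrt r$. The sum is bounded by Proposition 4, so $M\lesssim r^{-3/2}$. This gives (ii).

In general, take $\sigma'=\sigma$, noting that $r^{1/6}\le\sigma\le1$. With $m(s)=O(s^{-4})$, the sum is $O(\sigma^{-2})$. If $p<\sigma$, then $n\sigma=\sigma^{-2}r^{-1/2}\ge1$. This gives (iii). ∎

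## IV. Lower Bounds

The *service* of an agent to a group of targets, during a time interval, is the sum over those targets of the time for which it sees them.

### A. Known roads

**Proposition 5.** *If $\rho>0$, then $M\gtrsim1/r$. If $0<\rho<1$, then $M\gtrsim\min(N,r^{-1/2})/r$. Both bounds hold on a fixed known road.*

*Proof.* By Lemma 3(a), an agent sees a given target for time $O(r)$ in a unit interval. This gives the first bound.

For the second, let the road be a circle of radius $\rho$. A group of order $N$ consecutive targets occupies at most half of it. By Lemma 3(b) and (c), each agent provides this group with service $O(r(1+N\sqrt r))$ in a unit interval. The required total service has order $N$. ∎

### B. Unknown roads of bounded curvature

We construct a random road that ends in a short circular arc. Its manoeuvres make it unlikely that any given agent passes tangentially to that arc.

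**Proposition 6.** *Let $\theta\in(0,1]$, and let $b\ge2$ and $m\ge1$ be integers. Put $q=\sqrt{\theta/a}$ and $\Lambda=100/(\theta q^m)$. Suppose that*
$$q<1,\qquad a(1-q)^2\ge2(b-1)(1+\theta),\qquad\Lambda\le\Omega. \tag{9}$$
*Then, for $N\ge r^{-1/2}$ and $\sigma$ as in Theorem 1,*
$$M\gtrsim\sigma^{-\nu}r^{-3/2},\qquad\nu=\frac{\log(b^m/C_1)}{\log\Lambda},\qquad C_1=\frac{C_0}{1-\varepsilon}.$$
*Here $C_0\ge1$ is an absolute constant. The implied constant may also depend on $\theta,b,m$.*

*Proof.* Condition (9) gives $a>2$, hence $\rho<1$. Define $\mu$ by $b^m=\Lambda^\mu$. Since $b\le a\le q^{-2}$, we have $0<\mu\le2$.

Let $s_*$ be small in terms of all the fixed parameters. If $\sigma>s_*$, Proposition 5 suffices. Otherwise, choose scales $s_k=s_0\Lambda^{-k}$, $0\le k\le K$, with $s_K=\sigma$ and $s_*/\Lambda<s_0\le s_*$. Fix a successful strategy, with settling time $T$.

*Step 1: the road.* The scout goes straight until $t_0=T$. Stage $k<K$ runs from $t_k$ to $t_{k+1}$. With $s=s_k$, it consists of a turn followed by $m$ swerves.

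- The turn has duration $d_0\in[s,2s]$ and rate $\dot\phi=\Omega w_0$, where $w_0\in[-1,1]$. Each of $d_0,w_0$ is uniform on $\lceil\Lambda\rceil+1$ equally spaced values, including the endpoints.
- Swerve $i$ has duration $d_i=(1-q)q^{i-1}s$. Its rate is $\Omega w_i$ in the first half and $-\Omega w_i$ in the second. Here $w_i$ is uniform on $b$ equally spaced values from $-1$ to $1$.

All choices are independent, so the probability space is finite. After $t_K$, put $\dot\phi=\Omega$. Define
$$\Gamma=x([t_K,t_K+2\sigma]),\qquad J=[t_K+2\sigma,t_K+3\sigma].$$
Stage $k$ lasts at most $3s_k$, so $t_K+3\sigma-t_k\le4s_k$.

Since $p\le\sigma\le s_*$ and $N\sigma\ge r^{-1/3}$, the number of targets with ages in $[\sigma,2\sigma]$ has order $N\sigma$. They lie on $\Gamma$ throughout $J$. The total service to them during $J$ is therefore $\gtrsim N\sigma^2$.

*Step 2: necessary conditions for contact.* Fix one agent. Let $L(t)$ be its heading line, and let $\beta(t)\in[0,\pi/2]$ be the angle between $L(t)$ and the line spanned by $e(\phi(t))$. Define the events
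$$A_k:\quad|z(t_k)-x(t_k)|\le9s_k,$$
$$B_k:\quad A_k,\quad\beta(t_k)\le20\Omega s_k,\quad\operatorname{dist}(x(t_k),L(t_k))\le101as_k^2 .$$
Both are determined by the first $k$ stages.

Suppose that the agent comes within $r$ of $\Gamma$ during $J$. Since $r\le s_k^2$ and both speeds are at most $1$, every $A_k$ holds.

If also $\beta(t_K)\le12\Omega s_k$, then $B_k$ holds. Indeed, $\beta$ is $2\Omega$-Lipschitz, which gives the angle bound. During the remaining time, at most $4s_k$, the agent moves at most $8s_k^2$ across $L(t_k)$. The scout moves at most $\varepsilon\cdot24\Omega s_k\cdot4s_k=96as_k^2$ across it. Adding $r$ gives the distance bound.

*Step 3: one stage.* We claim that, given the first $k$ stages,
$$\mathbb P(A_{k+1})\le C_1\Lambda^{-1},\qquad\mathbb P(B_{k+1})\le C_1\Lambda^{-2-\mu}. \tag{10}$$
Write $s=s_k$ and $s'=s/\Lambda$. All $O(\cdot)$ constants in this step are absolute.

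At the end of the stage, whatever the agent does,
$$z-x=z(t_k)-x(t_k)+\big(d_0+(1-q^m)s\big)\big(e(\psi(t_k))-\varepsilon e(\phi(t_k))\big)+O(as^2).$$
The error is $O(s')$ when $s_*$ is small. So $A_{k+1}$ confines $d_0$ to an interval of length $O(s'/(1-\varepsilon))$, determined at time $t_k$. This proves the first bound.

Each swerve restores the heading. The final heading of the scout is therefore $\bar\phi=\phi(t_k)+\Omega d_0w_0$. The agent's heading changes by at most $3s\le3\Omega s'$. Thus $B_{k+1}$ requires $\bar\phi-\psi(t_k)$ to be within $23\Omega s'$ of $\pi\mathbb Z$. Given $d_0$, this has probability $O(1/\Lambda)$.

Fix $d_0,w_0$ satisfying these conditions, and fix the swerves before swerve $i$. Let $z_i,\psi_i$ be the agent's pose at the start of swerve $i$, and put $v=e^\perp(\psi_i)$. The time left in the stage is determined, and it is at most $T_i=q^{i-1}s$.

At the end of the stage, $|(z-z_i)\cdot v|\le T_i^2/2$. Since $s'\le\theta qT_i/100$, the event $B_{k+1}$ also requires
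$$|(x-z)\cdot v|\le101as'^2+9s'T_i\le0.11\,\theta T_i^2 .$$

Relative to straight motion in the direction $\bar\phi$, the remaining swerves displace the scout by
$$\frac a4\sum_{l\ge i}w_ld_l^2\;e^\perp(\bar\phi)+O(a\Omega s^3).$$
Also $|e^\perp(\bar\phi)\cdot v|=1-O(\Omega^2s^2)$. The terms with $l>i$ contribute at most $aq^2T_i^2/4=\theta T_i^2/4$. For small $s_*$, the two error terms contribute at most $\theta T_i^2/16$ in total.

Hence there is a number $y_i$, determined before $w_i$ is chosen, such that $B_{k+1}$ requires
$$\Big|\frac a4(1-q)^2T_i^2w_i-y_i\Big|<\frac{1+\theta}{2}\,T_i^2 .$$
Distinct values of $w_i$ differ by at least $2/(b-1)$. By (9), at most one value satisfies this inequality. The $m$ swerves thus contribute a factor $b^{-m}$, which proves (10).

*Step 4: expected service.* Let $S$ be the agent's service to the targets of Step 1 during $J$. By Lemma 3(b) and (c), we always have
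$$S\lesssim r(1+N\sqrt r)\lesssim Nr^{3/2}.$$

There is a better bound when $\beta:=\beta(t_K)>12\Omega\sigma$. Write $\Gamma$ as a graph over its initial tangent, with slope at most $3\Omega\sigma\le\beta/4$. Extend the graph by constants. Between $t_K$ and the end of $J$, the agent turns by at most $3\sigma\le\beta/16$. Its height above the graph is therefore monotone, with rate at least $\sin(15\beta/16)-\beta/4\ge\beta/3$. Contact requires this height to be at most $2r$ in absolute value. So all contact times lie in one interval of length $12r/\beta$, and Lemma 3(c) gives
$$S\lesssim r(1+Nr/\beta).$$

Let $j$ be the largest index with $\beta(t_K)\le12\Omega s_j$, or $j=0$ if there is none. If $j<K$, the last bound gives $S\lesssim r(1+Nr/s_j)$.

By Step 2, contact with index $j$ implies $B_1,\dots,B_j,A_{j+1},\dots,A_K$. By (10), this has probability at most
$$C_1^K\Lambda^{-K}\Lambda^{-(1+\mu)j}\lesssim C_1^K\,\sigma s_j^{1+\mu}.$$
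Summing the geometric series over $j<K$, and adding the term $j=K$, gives
$$\mathbb E S\lesssim C_1^K\big[\sigma r(1+Nr)+\sigma^{2+\mu}Nr^{3/2}\big].$$

Now $1+Nr\le2N/n\le2N\sigma^3\sqrt r$ and $\mu\le2$. So the second term dominates, up to a constant. Summing over the agents and using Step 1, we obtain
$$M\gtrsim C_1^{-K}\sigma^{-\mu}r^{-3/2}\asymp\sigma^{-\nu}r^{-3/2}.\qquad∎$$

### C. Roads without a curvature bound

**Proposition 7.** *If $\rho=0$ and $p=0$, then $M\gtrsim r^{-2}$.*

*Proof.* Let $T'=T+1$. Choose $s_{k+1}=s_k^{3/2}$, with $s_K=r$ and $1/8<s_0\le1/4$. Let $Q_k$ be the axis-parallel square of side $\varepsilon s_k/2$ centred at $x(T'-s_k)$.

For each agent, consider the point that it would reach at time $T'$ by flying straight from time $T'-s_k$. Let $D_k$ be the disc of radius $s_k^2/2+r$ about this point. The extrapolated point moves with speed at most $T'-t$. So these discs are nested, and they contain the agent's footprint at time $T'$.

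Let $m_k$ count the agents whose $D_k$ meets $Q_k$. Averaging over the positions of $Q_{k+1}$ inside $Q_k$ gives a position for which
$$m_{k+1}\le m_k\Big(\frac{\varepsilon s_{k+1}/2+s_k^2+2r}{\varepsilon(s_k-s_{k+1})/2}\Big)^2
=m_k\Big(\frac{s_{k+1}}{s_k}\Big)^2\Big(1+O\big(\sqrt{s_k}+r/s_{k+1}\big)\Big).$$
The scout can reach the centre of this square in exactly the available time, along two straight segments. In the last interval, it leaves the centre of $Q_K$ and returns to it.

The error terms have bounded sum. Coverage at time $T'$ therefore gives $1\le m_K\lesssim Mr^2$. ∎

### D. Proof of the lower bounds in Theorem 1

Propositions 5 and 7 give (i), (ii) and (iv). Proposition 5 also gives (iii) with $\nu=0$. It remains to choose the parameters in Proposition 6.

For $a>2$, take $b=2$ and choose $\theta$ so small that $q<1$ and $a(1-q)^2\ge2(1+\theta)$. Next choose $m$ with $2^m>2C_0$. For all sufficiently small $\varepsilon\le1/2$, we have $\Lambda\le a/\varepsilon=\Omega$. Thus (9) holds and $\nu>0$.

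For $a\ge10^4$ and any $\varepsilon$, take $\theta=m=1$ and $b=\lfloor a/8\rfloor$. Then $\Lambda=100\sqrt a\le\Omega$, so (9) holds. The resulting exponent is
$$\frac{\log\big((1-\varepsilon)\lfloor a/8\rfloor/C_0\big)}{\log(100\sqrt a)},$$
which tends to $2$ as $a\to\infty$. Taking the largest of the available exponents proves (iii). ∎

## V. Conclusions

For a constant-speed convoy and a small sensing radius, we have determined the order of the fleet size when $\rho\ge1$, and also when $\rho<1$ and $a<a_*$. In both cases the unknown route costs at most a constant factor. For slow, dense convoys this ceases to hold at $a=2$. The worst exponent over all finite curvature bounds is $11/6$. It comes from balancing side approaches near the head of the convoy against tangential passes further back.

We have not determined the exact exponent for a fixed $a\ge a_*$, or the exact transition for a fixed speed ratio. The constants in our constructions are large and have not been optimized. Variable speeds, measurement noise and collision avoidance are outside the present model.

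## Appendix

**Lemma 1.** *Two poses at distance $d$ can be joined by a trajectory of (1) in any prescribed time at least $d+21$.*

*Proof.* The centres of the two left-turn circles are at most $d+2$ apart. The left–straight–left path of Dubins [12] therefore has length at most $d+2+4\pi$. The remaining time exceeds $2\pi$. Spend it on one full circle of radius at least $1$. ∎

**Lemma 2.** *Let $T_0\ge42/(1-\varepsilon)+42$ and $D$ be constants. Suppose that tasks start at the times $j\tau$, where $0<\tau\le1$, and last at most $D$. Suppose that each needs $m$ agents at the initial positions $x(j\tau-T_0)+o_i$, where the offsets $o_i$ are fixed and $|o_i|\le D$. Suppose also that the initial headings are known at time $j\tau-T_0$. Then $O(m/\tau)$ agents can execute all tasks after a time independent of the road.*

*Proof.* Let an agent chase the point $x(t)+o_i$ as follows. When at distance $d$, it flies to the present position of that point in time $d+21$, using Lemma 1, and then repeats.

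During a leg the distance is at most $d+21$. With $d_*=42/(1-\varepsilon)$, the distance at the end of the leg is at most
$$\varepsilon(d+21)\le\tfrac12(1+\varepsilon)\max(d,d_*).$$
After a time bounded in terms of the initial distance, the agent therefore stays within $d_*+21$ of the point.

At time $j\tau-T_0$ its required pose is known, and Lemma 1 brings it there at time $j\tau$. After the task it is at a bounded distance from the scout, so it can be ready again in bounded time. Use $O(1/\tau)$ groups in rotation. ∎

**Lemma 3.** *Let $\rho>0$, and consider one agent during a time interval of bounded length.*

(a) *For fixed $u$ and $d>0$, the times at which it is within $d$ of $x(t-u)$ lie in $O(1)$ intervals of length $O(d)$.*

(b) *If $\rho<1$, the times at which it is within $r$ of a given circle of radius $\rho$ lie in $O(1)$ intervals of length $O(\sqrt r)$.*

(c) *Suppose that a group of targets always occupies a circular piece of road of at most half a turn. If the agent sees them only during $O(1)$ intervals of length at most $L\ge r$, its service to the group is $O(r(1+NL))$.*

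*Proof.* (a) The relative velocity has norm at least $1-\varepsilon$ and is $(1+a)$-Lipschitz. On an interval of length $(1-\varepsilon)/(2(1+a))$, its component along its initial direction is at least $(1-\varepsilon)/2$. Cover the time interval by $O(1)$ such intervals.

(b) Centre the circle at the origin and put $f=|z|^2/2$. Then
$$\ddot f=1+\omega\,z\cdot e^\perp(\psi)\ge1-|z|.$$
During each visit to the disc $|z|<(1+\rho)/2$, we have $\ddot f\ge(1-\rho)/2$. The condition $|f-\rho^2/2|=O(r)$ thus holds on at most two intervals of length $O(\sqrt r)$ per visit. A complete visit that reaches $|z|\le\rho+r$ has duration bounded below. So only $O(1)$ visits matter.

(c) A target seen during one of the intervals was within $3L$ of the agent at the start of that interval. The targets are spaced $\ell/N$ apart on at most a half circle, so there are $O(1+NL)$ such targets. By (a), each is seen for time $O(r)$. ∎
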